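\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\title{A short proof of the consistency rates of recursive regression estimators for dependent functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the almost sure bound of Amiri and Thiam for recursive kernel regression on strongly mixing functional data. A telescoping sum and the inequalities of H\"older and Davydov replace truncation, blocking, coupling and exponential bounds. The proof works for every arithmetic mixing exponent $\rho>2$, and it shows that the upper limit in their theorem is zero. The same estimate gives the expansion of the mean square error.\bigskip

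\noindent{\bf Keywords:} Functional data, recursive estimation, strong mixing, maximal inequality.\smallskip

\noindent{\bf Classcode:} 62G08, 62G20, 62L12, 60F15.
\end{abstract}

\section{Introduction}\label{intro}
This paper deals with the kernel estimation of the regression of a real variable on a curve. A general account of the subject is the book of Ferraty and Vieu \cite{FV}, and the asymptotic normality of the Nadaraya--Watson estimator under strong mixing is due to Masry \cite{Masry05}. Almost sure rates for dependent curves are usually derived from exponential or Fuk--Nagaev inequalities. Under arithmetic mixing this requires a condition linking the bandwidth to the mixing exponent; see \cite{FV}, or the recent work of Matsuoka and Torrent \cite{MT} on local linear estimators, where the exponent exceeds $3$.

Amiri et al.\ \cite{ACT} introduced a recursive version of the functional kernel estimator and proved a law of the iterated logarithm for independent data. For strongly mixing data, the main theorem of Amiri and Thiam \cite{AT} bounds the error almost surely by an explicit multiple of $[\ln n/(n\phi(h_n))]^{1/2}$, where $\phi$ measures small ball probabilities. Their proof truncates the responses, cuts the sample into blocks, couples the blocks with independent ones, and combines an exponential bound with an asymptotic evaluation of the variance. Several steps are taken from \cite{ACT}. We know of no other proof.

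Our aim is to prove this theorem without those tools. The numerator and the denominator of a recursive estimator are partial sums of sequences which do not depend on $n$. Given a maximal inequality, it is therefore enough to consider $n=2^m$. Since $\sum_m(\ln 2^m)^{-q/2}<\infty$ for $q>2$, a single moment of order slightly larger than $2$ suffices, and we obtain it by telescoping. The partial sum structure has long been used in finite dimension; see Masry \cite{Masry87} for mixing processes and Huang et al.\ \cite{HCW} for another type of dependence.

The telescoping combines two known ideas. The recursion for maxima is that of Lindley \cite{Lindley}, used as in Garsia's proof \cite{Garsia} of the maximal ergodic theorem. Arguments of this kind were applied to dependent sums by Newman and Wright \cite{NW}, Rio \cite{Rio95}, and Dedecker and Rio \cite{DR}. The expansion of a $q$th power into a double sum comes from Rio \cite[Theorem 2.5]{Rio00} and Dedecker and Doukhan \cite[Proposition 4]{DD}, whose inequalities are the closest to our Lemma \ref{max}. They take $L^{q/2}$ norms term by term, which for kernel sums loses a power of $\phi(h_n)$. We keep the sum of squares inside the norm.

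Section \ref{model} recalls the estimator. The assumptions and results are in Section \ref{results}, and the proofs in Section \ref{proofs}. No result of \cite{ACT} or \cite{AT} is used.

\section{The recursive regression estimate for curves}\label{model}
Let $Z_i=(\X_i,Y_i)$, $i\geq1$, have the same law as $(\X,Y)$, where $Y$ is real and $\X$ lies in a semi-normed space $(\mathcal E,\|\cdot\|)$. Stationarity is not required. Write $r(x)=\Eb(Y\mid\X=x)$ and $\sigma_\varepsilon^2(x)=\var(Y\mid\X=x)$. Fix $\chi\in\mathcal E$, a kernel $K$ and bandwidths $h_i>0$. Put $F(h)=\Pb(\|\chi-\X\|\leq h)$ and
$$d_i=\|\chi-\X_i\|,\qquad K_i=K(d_i/h_i),\qquad \B_i=\{d_i\leq h_i\},\qquad F_i=F(h_i)=\Pb(\B_i).$$
For $\ell\in[0,1]$, the estimator of \cite{ACT,AT} is
$$r_n^{[\ell]}(\chi)=\frac{\sum_{i=1}^nF_i^{-\ell}Y_iK_i}{\sum_{i=1}^nF_i^{-\ell}K_i},$$
with the convention $0/0=0$. A new observation adds one term to each sum and leaves the earlier terms unchanged.

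\section{Assumptions and main results}\label{results}
\subsection{Assumptions}
As in \cite{AT}, we suppose that $F(h)=\phi(h)f_1(\chi)$, with $\phi(0)=0$ and $f_1(\chi)>0$.\footnote{In \cite{AT} the factorization is only required near zero. Redefining $\phi$ elsewhere changes finitely many terms of the series $\sum h_i\phi(h_i)^{1-\ell}$ and $\sum\phi(h_i)^\nu$. Under (H4) their $n$th terms are at least of order $1/n$, so they diverge and the limits in (H4) are unaffected.} The strong mixing coefficient $\alpha(k)$ is the supremum of $|\Pb(A\cap B)-\Pb(A)\Pb(B)|$ over $i\geq1$, $A\in\sigma(Z_t,t\leq i)$ and $B\in\sigma(Z_t,t\geq i+k)$.
\begin{enumerate}
\item[(H1)] $r$ and $\sigma_\varepsilon^2$ are continuous at $\chi$, and $\zeta(t)=\Eb[r(\X)-r(\chi)\mid\|\X-\chi\|=t]$ is differentiable at $0$.
\item[(H2)] $K$ is bounded, vanishes outside $[0,1]$, and $\inf_{[0,1]}K>0$.
\item[(H3)] $\tau_h(u)=\phi(hu)/\phi(h)$ has a limit $\tau_0(u)$ as $h\to0$, for each $u\in[0,1]$.
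\item[(H4)]
\begin{enumerate}
\item[(i)] $h_n\downarrow0$, $n\phi(h_n)\to\infty$ and $\displaystyle A_{n,\ell}=\frac1n\sum_{i=1}^n\frac{h_i}{h_n}\left[\frac{\phi(h_i)}{\phi(h_n)}\right]^{1-\ell}\to\alpha_{[\ell]}\in(0,\infty)$.
\item[(ii)] $\displaystyle B_{n,\nu}=\frac1n\sum_{i=1}^n\left[\frac{\phi(h_i)}{\phi(h_n)}\right]^\nu\to\beta_{[\nu]}\in(0,\infty)$ for every $\nu\leq2$.
\item[(iii)] $(\ln n)^a=o(n\phi(h_n))$ for every $a>0$.
\end{enumerate}
\item[(H5)] For some $c>0$ and $\rho>2$,
\begin{enumerate}
\item[(i)] $\alpha(k)\leq ck^{-\rho}$ for all $k\geq1$;
\item[(ii)] $\Pb(\B_i\cap\B_j)\leq c\,\phi(h_i)^2$ for all $i<j$.
\end{enumerate}
\item[(H6)] $\Eb\exp(\lambda|Y|^\mu)<\infty$ for some $\lambda,\mu>0$.
\end{enumerate}

These are the assumptions of \cite{AT}, apart from two points in the wording of (H5).

First, the mixing condition is printed in \cite{AT} for $(\X_i)$, but it is applied there to functions of $(\X_i,Y_i)$, so we state it for the pairs. Mixing of the covariates alone cannot give consistency. Indeed, if the $\X_i$ are independent and all the $Y_i$ equal one symmetric random sign independent of them, then $r=0$ while the estimator is eventually equal to that sign.

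Second, our (H5)(ii) is weaker than the condition of \cite{AT}, which reads $\Pb(\B_i\cap\B_j)\leq\psi(h_i)\psi(h_j)f_2(\chi)$ with $\psi/\phi^2$ bounded. Some weakening is necessary. Taken literally, that condition bounds the second moment of $\sum_{i\leq n}\mathbf 1_{\B_i}$ so as to give $(\sum F_i)^2\leq\sum F_i+c(\sum F_i^2)^2$, which is impossible when $F_i\to0$ and $\sum F_i\to\infty$. The proof of the almost sure bound in \cite{AT} only uses that $\psi/\phi$ is bounded. This also implies our (H5)(ii), as does independence.

\subsection{Main results}
The constants in \cite{AT} are
$$M_k=g_k(1)-\int_0^1g_k'(u)\tau_0(u)\,du,\qquad V_\ell(\chi)=\frac{\beta_{[1-2\ell]}}{\beta_{[1-\ell]}^2}\frac{\sigma_\varepsilon^2(\chi)}{f_1(\chi)}M_2,$$
where $g_0(u)=uK(u)$, $g_1=K$ and $g_2=K^2$. Whenever they appear, $K$ is understood to be absolutely continuous on $[0,1]$. By Fubini's theorem and dominated convergence,
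\begin{equation}\label{Mk}
\Eb[g_k(d_i/h_i)\mid\B_i]=g_k(1)-\int_0^1g_k'(u)\tau_{h_i}(u)\,du\longrightarrow M_k.
\end{equation}
In particular $M_1,M_2>0$ by (H2), and $V_\ell(\chi)\geq0$.

\begin{theorem}\label{as}
Suppose that (H1)--(H6) hold and that $n\phi(h_n)h_n^2$ is bounded, as is the case when $nh_n^2\to0$. Then, for every $\gamma>\frac14+\frac1{2\rho}$,
\begin{equation}\label{rate}
\lim_{n\to\infty}\frac{[n\phi(h_n)]^{1/2}}{(\ln n)^\gamma}\left[r_n^{[\ell]}(\chi)-r(\chi)\right]=0\quad a.s.
\end{equation}
In particular, taking $\gamma=1/2$,
$$\limsup_{n\to\infty}\left[\frac{n\phi(h_n)}{\ln n}\right]^{1/2}\left[r_n^{[\ell]}(\chi)-r(\chi)\right]=0\leq\frac2{M_1}\left[1+V_\ell(\chi)\right]\quad a.s.$$
\end{theorem}

The last display contains Theorem 1 of \cite{AT}. The coupling step in that paper (its display (17)) bounds $\alpha(\lfloor p_0\ln n\rfloor)$ by a multiple of $n^{-\rho p_0}$, which amounts to geometric mixing. The proof below needs only the arithmetic rate that is assumed. The proof of \eqref{rate} uses neither (H3) nor (H4)(iii), and it uses (H6) only through the finiteness of the moments of $Y$.

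Our second statement is the mean square expansion of \cite{AT}.

\begin{theorem}\label{mse}
If (H1)--(H6) hold, then
$$\Eb\left[\left(r_n^{[\ell]}(\chi)-r(\chi)\right)^2\right]=\left(\frac{\zeta'(0)\alpha_{[\ell]}M_0h_n}{\beta_{[1-\ell]}M_1}\right)^2+\frac{V_\ell(\chi)}{M_1^2\,n\phi(h_n)}+o\left(h_n^2+\frac1{n\phi(h_n)}\right).$$
\end{theorem}

This remainder is the one that appears in the proof of Theorem 2 of \cite{AT}. It becomes the factor $1+o(1)$ of their statement when the two leading coefficients are nonzero.

\section{Proofs}\label{proofs}
We write $\|\cdot\|_p$ for the $L^p$ norm, and $c$ for positive constants independent of $i,j,k,n$. The only result on mixing that we need is Davydov's inequality (\cite{Davydov}; see \cite[Corollary A.2]{HH}). If $U\in L^a$ is $\sigma(Z_t,t\leq i)$-measurable, $V\in L^b$ is $\sigma(Z_t,t\geq j)$-measurable, $i<j$ and $1/a+1/b<1$, then
\begin{equation}\label{dav}
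|\cov(U,V)|\leq8\,\alpha(j-i)^{1-1/a-1/b}\|U\|_a\|V\|_b.
\end{equation}
The sequence $(F_i)$ is positive and decreases to $0$. Since $B_{n,1}$ and $B_{n,2}\geq F_1^2/(nF_n^2)$ are bounded,
\begin{equation}\label{band}
\sum_{i=1}^nF_i\leq c\,nF_n\qquad\text{and}\qquad\sqrt n\leq c\,nF_n.
\end{equation}
We also set
$$N_n=\frac1{nF_n}\sum_{i=1}^n\left(\frac{F_n}{F_i}\right)^\ell[Y_i-r(\chi)]K_i,\qquad D_n=\frac1{nF_n}\sum_{i=1}^n\left(\frac{F_n}{F_i}\right)^\ell K_i,$$
so that $r_n^{[\ell]}(\chi)-r(\chi)=N_n/D_n$ whenever $D_n>0$.

\subsection{Preliminary lemmas}
The first lemma is a general maximal inequality. The second applies it to kernel sums.

\begin{lemma}\label{max}
Let $2<q<s<\infty$ and $\theta=2/q-2/s$. For $i\leq n$, let $\xi_i\in L^s$ be a centered function of $Z_i$, and put $S^*=\max_{k\leq n}|\xi_1+\dots+\xi_k|$. Then
$$\|S^*\|_q^2\leq q(q-1)2^{q-1}\bigg(\Big\|\sum_{i=1}^n\xi_i^2\Big\|_{q/2}+\sum_{i<j}\Gamma_{ij}\bigg),$$
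where $\Gamma_{ij}=\min\left\{\|\xi_i\xi_j\|_{q/2},\ 8\,\alpha(j-i)^\theta\|\xi_i\|_s\|\xi_j\|_s\right\}$.
\end{lemma}
{\it Proof.} Define $W_{n+1}=0$ and
$$W_i=(\xi_i+W_{i+1})^+=\max\{0,\ \xi_i,\ \xi_i+\xi_{i+1},\ \dots,\ \xi_i+\dots+\xi_n\}.$$
Then $0\leq W_i\leq2S^*$ and $|W_i-W_{i+1}|\leq|\xi_i|$. The variable $\Delta_j=W_j^{q-1}-W_{j+1}^{q-1}$ is a function of $Z_j,\dots,Z_n$, and by the mean value theorem
$$|\Delta_j|\leq R\,|\xi_j|,\qquad\text{where }R=(q-1)(2S^*)^{q-2}.$$
We have $W_i-W_{i+1}=\xi_i$ whenever $W_i>0$. By convexity, therefore,
$$W_i^q-W_{i+1}^q\leq q\,(W_i-W_{i+1})W_i^{q-1}=q\,\xi_iW_i^{q-1}=q\sum_{j=i}^n\xi_i\Delta_j.$$
Summing over $i$ gives
\begin{equation}\label{path}
W_1^q\leq qR\sum_{i=1}^n\xi_i^2+q\sum_{i<j}\xi_i\Delta_j.
\end{equation}
Let $p=q/(q-2)$ be the exponent conjugate to $q/2$. For $i<j$, H\"older's inequality gives $|\Eb\,\xi_i\Delta_j|\leq\|R\|_p\|\xi_i\xi_j\|_{q/2}$. It also gives $\|\Delta_j\|_b\leq\|R\|_p\|\xi_j\|_s$ for $1/b=1/p+1/s$. As $\xi_i$ is centered and $1-1/s-1/b=\theta$, inequality \eqref{dav} yields
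$$|\Eb\,\xi_i\Delta_j|\leq8\,\alpha(j-i)^\theta\|\xi_i\|_s\|\xi_j\|_s\|R\|_p.$$
Taking expectations in \eqref{path}, we get
$$\Eb W_1^q\leq q\|R\|_p\bigg(\Big\|\sum_{i=1}^n\xi_i^2\Big\|_{q/2}+\sum_{i<j}\Gamma_{ij}\bigg).$$
The same bound holds for the variables $-\xi_i$, so $\|S^*\|_q^q$ is at most twice the right-hand side. Since $\|R\|_p=(q-1)2^{q-2}\|S^*\|_q^{q-2}<\infty$, the lemma follows.\hfill$\square$

\begin{lemma}\label{kernel}
Assume (H1)--(H6) and let $2<q<4\rho/(\rho+2)$. Take either $G_i=1$ for all $i$, or $G_i=Y_i-r(\chi)$ for all $i$, and put
$$T_k=\sum_{i=1}^kF_i^{-\ell}\left[G_iK_i-\Eb(G_iK_i)\right],\qquad v_n=F_n^{-\ell}\sqrt{nF_n}.$$
Then $\big\|\max_{k\leq n}|T_k|\big\|_q\leq c\,v_n$.
\end{lemma}
{\it Proof.} Since $2/q>1/2+1/\rho$, we can fix $s$ so large that $\theta=2/q-2/s$ satisfies $\kappa:=\rho(\theta-1/2)>1$. We apply Lemma \ref{max} to
$$\xi_i=U_i-\Eb U_i,\qquad U_i=(F_n/F_i)^\ell G_iK_i,\qquad i\leq n.$$
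It suffices to show that both terms in that lemma are $O(nF_n)$.

We have $|U_i|\leq c|G_i|\mathbf 1_{\B_i}$, so each moment of $U_i$ is bounded uniformly in $i$ and $n$. By (H1), $\Eb(G_i^2\mid\X_i=x)$ is bounded for $x$ near $\chi$. Hence $\Eb U_i^2\leq cF_i$, where $c$ absorbs finitely many initial indices. The Cauchy--Schwarz inequality then gives $|\Eb U_i|\leq cF_i$.

By \eqref{dav} with $a=b=4$, $|\cov(\xi_i^2,\xi_j^2)|\leq c(j-i)^{-\rho/2}$ for $i<j$, so that $\var(\sum\xi_i^2)\leq cn$. As $q<4$, it follows from \eqref{band} that
$$\Big\|\sum_{i=1}^n\xi_i^2\Big\|_{q/2}\leq\Big\|\sum_{i=1}^n\xi_i^2\Big\|_2\leq c\sum_{i=1}^nF_i+c\sqrt n\leq c\,nF_n.$$

Next, for $i<j$, H\"older's inequality and (H5)(ii) give
$$\|U_iU_j\|_{q/2}\leq\|U_i\|_s\|U_j\|_s\,\Pb(\B_i\cap\B_j)^\theta\leq cF_i^{2\theta},\qquad\|U_i\|_{q/2}\leq\|U_i\|_{s/2}F_i^\theta\leq cF_i^\theta.$$
Expanding $\xi_i\xi_j$, and using $F_j\leq F_i\leq1$ and $\theta<1$, we find $\|\xi_i\xi_j\|_{q/2}\leq cF_i^{2\theta}$. Since $\min\{x,y\}^\theta\leq x^{1/2}y^{\theta-1/2}$,
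\begin{equation}\label{gamma}
\Gamma_{ij}\leq c\min\{F_i^2,(j-i)^{-\rho}\}^\theta\leq cF_i\,(j-i)^{-\kappa}.
\end{equation}
Thus $\sum_{i<j}\Gamma_{ij}\leq c\sum_{i\leq n}F_i\leq c\,nF_n$.\hfill$\square$

\subsection{Proofs of the main results}
\subsubsection{Proof of Theorem \ref{as}}
Since $\gamma>(\rho+2)/(4\rho)$, we can choose $q$ in Lemma \ref{kernel} with $\gamma q>1$. Then
$$\Eb\sum_{m\geq1}\left(\frac{\max_{k\leq2^m}|T_k|}{m^\gamma v_{2^m}}\right)^q\leq c\sum_{m\geq1}m^{-\gamma q}<\infty,$$
so the terms of the series on the left tend to $0$ almost surely. For $n/2<k\leq n$, \eqref{band} gives $kF_k\leq c\,nF_n$. Hence $F_n\leq F_k\leq2cF_n$, and $v_n\leq c\,v_k$. Taking $n=2^m$, we conclude that $T_k=o(v_k(\ln k)^\gamma)$ a.s. For the two choices of $G_i$, this says that
\begin{equation}\label{fluct}
|N_n-\Eb N_n|+|D_n-\Eb D_n|=o\left(\frac{(\ln n)^\gamma}{\sqrt{nF_n}}\right)\quad\text{a.s.}
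\end{equation}
The right-hand side tends to $0$ by \eqref{band}. Moreover $\Eb D_n\geq B_{n,1-\ell}\inf_{[0,1]}K$ and $B_{n,1-\ell}\geq1$. Therefore $\liminf D_n>0$ a.s.

It remains to bound the bias. Letting $i\to\infty$ in $\Eb[\zeta(d_i)\mid\B_i]=\Eb[r(\X_i)-r(\chi)\mid\B_i]$ shows that $\zeta(0)=0$. So $\zeta(t)=O(t)$ as $t\to0$, and
\begin{equation}\label{bias}
\Eb\{[Y_i-r(\chi)]K_i\}=\Eb[\zeta(d_i)K_i]=O(h_iF_i).
\end{equation}
Consequently $|\Eb N_n|\leq cA_{n,\ell}h_n=O\big((nF_n)^{-1/2}\big)$. Together with \eqref{fluct}, this proves \eqref{rate}.\hfill$\square$

\medskip
\noindent{\it Remark.} Assumption (H4)(ii) with $\nu=2$ excludes $\phi(h_n)\sim n^{-a}$ for $1/2\leq a<1$. Theorem \ref{as} remains true if (H4)(ii) is only assumed for $\nu\leq1$. Indeed, the bound $\sqrt n\leq c\,nF_n$ was used twice. After \eqref{fluct} it can be replaced by (H4)(iii). In Lemma \ref{kernel} we have $\xi_i^2\leq2U_i^2+cF_i$, so it suffices to show that $\var(\sum U_i^2)=O((nF_n)^2)$. The inequalities of H\"older and Davydov show that $|\cov(U_i^2,U_j^2)|$ also satisfies the bound \eqref{gamma}. Splitting at $|Y_i|=(2\lambda^{-1}\ln n)^{1/\mu}$ and using (H6) gives $\Eb U_i^4\leq c(\ln n)^{4/\mu}F_i+c/n$. The variance is thus $O(nF_n(\ln n)^{4/\mu})$, which is enough by (H4)(iii).

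\subsubsection{Proof of Theorem \ref{mse}}
Fix $q$ as in Lemma \ref{kernel} and keep the notation of its proof, with $G_i=Y_i-r(\chi)$. By (H1), \eqref{Mk} and \eqref{bias},
$$\frac{\Eb K_i}{F_i}\to M_1,\qquad\frac{\Eb(G_iK_i)}{h_iF_i}\to\zeta'(0)M_0,\qquad\frac{\var(G_iK_i)}{F_i}\to\sigma_\varepsilon^2(\chi)M_2.$$
We have $|\Eb\,\xi_i\xi_j|\leq\Gamma_{ij}$, by $q/2>1$ and \eqref{dav} with $a=b=s$. So \eqref{gamma} and dominated convergence give, uniformly in $n$,
$$\sum_{j=i+1}^n|\Eb\,\xi_i\xi_j|\leq cF_i\sum_{k\geq1}\min\{F_i^{2\theta-1},k^{-\kappa}\}=o(F_i)\qquad(i\to\infty).$$
The series in (H4) diverge, so we may sum these relations by Toeplitz's lemma:
$$\Eb D_n\to L:=\beta_{[1-\ell]}M_1,\qquad\frac{\Eb N_n}{h_n}\to\alpha_{[\ell]}\zeta'(0)M_0,\qquad nF_n\var N_n\to\beta_{[1-2\ell]}\sigma_\varepsilon^2(\chi)M_2.$$
Hence $\Eb N_n^2/L^2$ has the stated expansion, and we only need to compare it with the mean square error.

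Put $\delta_n^2=h_n^2+(nF_n)^{-1}$ and $\Omega_n=\{D_n\geq L/2\}$. Lemma \ref{kernel} gives $\|N_n\|_q\leq c\,\delta_n$ and $\|D_n-\Eb D_n\|_q\leq c(nF_n)^{-1/2}$. The variables $H_n=D_n^{-2}\mathbf 1_{\Omega_n}-L^{-2}$ are uniformly bounded and tend to $0$ in probability. Therefore
$$\left|\Eb\left[(r_n^{[\ell]}(\chi)-r(\chi))^2\mathbf 1_{\Omega_n}\right]-\frac{\Eb N_n^2}{L^2}\right|\leq\|N_n\|_q^2\,\|H_n\|_{q/(q-2)}=o(\delta_n^2).$$
Finally, $\Pb(\Omega_n^c)\leq c(nF_n)^{-q/2}$ by Markov's inequality. Also $|r_n^{[\ell]}(\chi)|\leq\max_{i\leq n}|Y_i|$, and the $L^{2t}$ norm of this maximum is at most $n^{1/(2t)}\|Y\|_{2t}$. For $t>1$, H\"older's inequality and \eqref{band} give
$$\Eb\left[(r_n^{[\ell]}(\chi)-r(\chi))^2\mathbf 1_{\Omega_n^c}\right]\leq c\,n^{1/t}\,\Pb(\Omega_n^c)^{1-1/t}\leq c\,(nF_n)^{\frac2t-\frac q2\left(1-\frac1t\right)}.$$
Since $q>2$, this is $o(1/(nF_n))$ when $t$ is large enough.\hfill$\square$

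\end{document}
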